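\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\hmax}[1]{H_{\max}^{#1}}
\newcommand{\hmin}[1]{H_{\min}^{#1}}
\newcommand{\pub}{{\rm pub}}
\newcommand{\prv}{{\rm prv}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Noisy channel coding via random subsets and least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Renes and Renner which bounds the one-shot public and private capacities of a classical-quantum channel by smooth min- and max-entropies, for finite input alphabets and finite-dimensional outputs. Each message is assigned an independent random subset of the alphabet, and the elements of the decoding measurement are least-squares estimators. Reliability and secrecy then both follow from one matrix inequality, proved by completing a square. The converse bounds follow by writing down the smoothing states. Beyond elementary matrix analysis, the proof quotes only the Fuchs--van de Graaf inequalities. All four bounds are obtained for worst-case error with their original constants, and the private lower bound holds with error and secrecy parameter $\eps$ in place of $8\eps$.
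\end{abstract}

\begin{IEEEkeywords}
quantum information, channel coding, private communication, least-squares estimation, smooth entropies
\end{IEEEkeywords}

\IEEEPARstart{A}{code} for private communication has two jobs. The receiver must be able to tell the messages apart, and the eavesdropper must not. In quantum information theory each job usually comes with its own tools: an operator inequality to analyze the decoder, and a hashing or covering lemma to establish secrecy. A further argument is then needed to make the two work in the same code.

Renes and Renner~\cite{RR11} showed that a single use of a classical-quantum channel can carry about $\hmin{}(T|Z)-\hmax{}(T|Y)$ private bits, with suitably smoothed entropies, and gave a converse of the same form. Here $T$ is a random variable from which the sender generates the input, $Y$ is the receiver's system and $Z$ is the eavesdropper's. Their theorem remains in use, for instance in the recent strong converses of Beigi and Tomamichel~\cite{BT26}. In this paper we prove it, for finite alphabets and finite-dimensional systems, with one tool for both jobs.

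The original proof rests on two other coding theorems. One is privacy amplification~\cite{Ren05,TSSR11}. The other is data compression with quantum side information~\cite{RR12}, which in turn uses the inequalities of Hayashi and Nagaoka~\cite{HN03} and of Audenaert \emph{et al.}~\cite{Aud07}. The two protocols are joined by means of linear compressors, a distribution shaper and two rounds of selection, and both the direct part and the converse appeal to data processing for smooth entropies. The same architecture underlies the recent extension to secret sharing in~\cite{WCY26}.

Parts of this route have since been shortened. For classical channels, the output statistics of random binning~\cite{YAG14} give a systematic passage from source coding to channel coding. Cheng~\cite{Che23} replaced the Hayashi--Nagaoka inequality by a trace inequality of Barnum--Knill type~\cite{BK02} for the pretty good measurement. A proof assembled from these parts would still contain that trace inequality, a separate hashing lemma, and the passage from sources to channels. There are also direct one-shot constructions of private codes~\cite{RSW17,Wil17,CG23,Wil26}. These pair a decoding lemma with a covering or convex-split lemma, and their bounds involve one-shot mutual informations, which would still have to be converted to the entropies above. The proof given here uses none of these results.

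The idea is as follows. Give each of $N$ messages a random subset of the alphabet of $T$, containing each letter independently with probability $q$, and send a message by sampling $T$ conditioned on its subset. If $q$ is well above $2^{-\hmin{}(T|Z)}$, the eavesdropper cannot tell such a subset from the whole alphabet. If $qN$ is well below $2^{-\hmax{}(T|Y)}$, so few letters are in use that the receiver can identify the subset. For a classical channel he could do so by sampling from the posterior distribution, which is a quotient of probabilities. We use the operator quotient that solves a least-squares problem. Being a minimizer, it can be compared with any trial operator we like. One trial operator gives reliability and another gives secrecy.

The ingredients have precedents. The quotient is Helstrom's symmetric logarithmic derivative~\cite{Hel67}, and its least-squares property goes back to Personick~\cite{Per71}. Regula and Tomamichel~\cite{RT26} use the associated Bures norm for privacy amplification, and our secrecy estimate is the second-moment argument of~\cite{Ren05} in that norm. Mandal and Pfister~\cite{MP25} use least-squares observables to study the bitwise decoding of Reed--Muller codes. Beigi and Tomamichel~\cite{BT23} built a decoder from a different nonstandard quotient, the derivative of the logarithm, and the comparison of one codeword with the sum of all others follows~\cite{Che23}. The random subsets are a variant of random binning~\cite{YAG14}, akin to the Poisson codebooks of~\cite{LA21}. What we have not found in earlier work is the use of the least-squares estimators themselves as the decoding measurement of a channel code. This choice is what lets one inequality serve twice.

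Section~\ref{sec:defs} states the theorem. Section~\ref{sec:achieve} proves the lower bounds and Section~\ref{sec:converse} the upper bounds. Section~\ref{sec:asympt} records the achievable rates for memoryless channels, and Section~\ref{sec:concl} concludes. The appendices contain the definitions of the entropies and two short matrix facts.

\section{Definitions and Results}
\label{sec:defs}

Throughout, alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base two. A classical-quantum channel $\Theta$ maps each $x\in\mathcal X$ to a state $\vartheta_x^{YZ}$, of which Bob receives $Y$ and Eve receives $Z$. Superscripts indicate marginals.

A scheme with message set $\mathcal M$ consists of an encoder, which maps each $m\in\mathcal M$ to a possibly random input, and a measurement $\{D_m\}_{m\in\mathcal M}$ on $Y$. Let $\omega_m^{YZ}$ be the output for message $m$, averaged over the randomness of the encoder, and let $\bar\omega^Z=|\mathcal M|^{-1}\sum_m\omega_m^Z$. Define
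\begin{align}
p_{\rm error}(m)&=\Tr[\omega_m^Y(\id-D_m)],\\
p_{\rm secret}(m)&=\tfrac12\|\omega_m^Z-\bar\omega^Z\|_1.
\end{align}
The public capacity $C_\pub^\eps(\Theta)$ is the supremum of $\log|\mathcal M|$ over schemes with $p_{\rm error}(m)\le\eps$ for every $m$. The private capacity $C_\prv^\eps(\Theta)$ requires in addition that $p_{\rm secret}(m)\le\eps$ for every $m$.

\begin{remark}
\label{rem:det}
For public communication the encoder can be taken to be deterministic. Keep the measurement, and for each $m$ send an input $x_m$ that maximizes $\Tr[\vartheta_x^YD_m]$. No error probability increases.
\end{remark}

The smooth entropies below are those of~\cite{RR11} and are defined in Appendix~\ref{app:ent}.

\begin{theorem}[One-Shot Capacities, after~\cite{RR11}]
\label{thm:main}
Let $\Theta$ have a finite input alphabet and finite-dimensional outputs. For every $\eps>0$,
\begin{align}
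C_\pub^\eps(\Theta)\ge\sup_{P_X}\Big[&\hmin{\eps/8}(X)-\hmax{\eps/8}(X|Y)\nonumber\\
&-4\log\tfrac1\eps-16\Big],\label{eq:publow}\\
C_\pub^\eps(\Theta)\le\sup_{P_X}\Big[&\hmin{}(X)-\hmax{\sqrt{2\eps}}(X|Y)\Big].\label{eq:pubup}
\end{align}
With suprema over Markov chains $T\to X\to(Y,Z)$ in which $T$ has a finite alphabet,
\begin{align}
C_\prv^\eps(\Theta)\ge\sup_{P_{TX}}\Big[&\hmin{\eps/8}(T|Z)-\hmax{\eps/8}(T|Y)\nonumber\\
&-4\log\tfrac1\eps-16\Big],\label{eq:prvlow}\\
C_\prv^\eps(\Theta)\le\sup_{P_{TX}}\Big[&\hmin{\sqrt{2\eps}}(T|Z)-\hmax{\sqrt{2\eps}}(T|Y)\Big].\label{eq:prvup}
\end{align}
\end{theorem}

This is Theorem~1 of~\cite{RR11}, except that there the left side of~\eqref{eq:prvlow} is $C_\prv^{8\eps}(\Theta)$. That version follows because $C_\prv^{8\eps}\ge C_\prv^\eps$.

\section{Achievability}
\label{sec:achieve}

It suffices to prove~\eqref{eq:prvlow}, since~\eqref{eq:publow} is the case in which $T=X$ and $Z$ is trivial. We first state the least-squares inequality, then define a random code and apply the inequality to Eve and to Bob, and finally discard the bad messages.

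For $\eps\ge1$ the capacities are infinite, so let $\eps<1$ and put $\delta=\eps/8$. Fix $P_{TX}$ and write
\begin{align*}
\rho^{TYZ}=\sum_t\ketbra t\otimes\rho_t^{YZ},\quad
\rho_t^{YZ}=\sum_xP_{TX}(t,x)\,\vartheta_x^{YZ}.
\end{align*}
Let
\begin{align*}
h=\hmin{\delta}(T|Z)_\rho,\qquad k=\hmax{\delta}(T|Y)_\rho,
\end{align*}
and let $\alpha^{TZ}$ and $\beta^{TY}$ be subnormalized states attaining these two smooth entropies. They are nonzero because $\delta<1$. We do not need them to be classical on $T$.

\subsection{Operator Quotients and Least Squares}

For $S\ge0$ and a Hermitian $A$ supported in the support of $S$, define
\begin{align}
A/S=2\int_0^\infty e^{-uS}Ae^{-uS}\,du.
\end{align}
The map $A\mapsto A/S$ is linear and preserves positivity, so it preserves the operator order. In an eigenbasis of $S$, with eigenvalues $s_i$, it multiplies the entry $A_{ij}$ on the support by $2/(s_i+s_j)$. Hence $S/S$ is the projector onto the support of $S$, and $D=A/S$ solves $SD+DS=2A$.

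\begin{lemma}[Least Squares]
\label{lem:ls}
For $A$ and $S$ as above and every Hermitian $Q$,
\begin{align}
\label{eq:ls}
2\Tr[AQ]\le\Tr[A\,(A/S)]+\Tr[SQ^2].
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $D=A/S$. From $SD+DS=2A$ we get $\Tr[S(DQ+QD)]=2\Tr[AQ]$ and $\Tr[SD^2]=\Tr[AD]$. So the right side of~\eqref{eq:ls} exceeds the left by $\Tr[S(Q-D)^2]\ge0$.
\end{IEEEproof}

\subsection{Channel Coding From Random Subsets}

Let $N\ge1$ be an integer and let $0<q<1$. For each message $m\in\{1,\dots,N\}$ and each letter $t$, draw an independent bit $\xi_{mt}$ which equals $1$ with probability $q$. Set
\begin{align}
A_m^{YZ}=\frac1q\sum_t\xi_{mt}\,\rho_t^{YZ},\qquad w_m=\Tr A_m^{YZ}.
\end{align}
Then $\E A_m^{YZ}=\rho^{YZ}$ and $\E w_m=1$.

To send a message with $w_m>0$, Alice draws $t$ from $P_T$ conditioned on the set $\{t:\xi_{mt}=1\}$, and then draws the input from $P_{X|T=t}$. The output is $\omega_m=w_m^{-1}A_m$. Bob uses the operators
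\begin{align}
D_m=A_m^Y/S,\qquad S=\sum_{m=1}^NA_m^Y,
\end{align}
which are positive and sum to $S/S\le\id$.

We leave normalization to the end, and estimate the unnormalized leakage and error
\begin{align}
d_m=\|A_m^Z-\alpha^Z\|_1,\qquad e_m=\Tr[A_m^Y(\id-D_m)].
\end{align}

\subsection{Secrecy and Reliability}

\begin{lemma}[Secrecy]
\label{lem:sec}
$\E d_m\le2\delta+s$, where $s=\sqrt{(q^{-1}-1)\,2^{-h}}$.
\end{lemma}
\begin{IEEEproof}
Let $\alpha_t=\langle t|\alpha^{TZ}|t\rangle$. By the definition of $h$ there is a state $\sigma$ with $0\le\alpha_t\le2^{-h}\sigma$ for all $t$, and therefore $\alpha_t/\sigma\le2^{-h}\id$. Write
\begin{align*}
A_m^Z-\alpha^Z&=\sum_t\frac{\xi_{mt}}q(\rho_t^Z-\alpha_t)+\Delta,\\
\Delta&=\sum_t\Big(\frac{\xi_{mt}}q-1\Big)\alpha_t.
\end{align*}
The first sum has expected trace norm at most $\sum_t\|\rho_t^Z-\alpha_t\|_1\le2\delta$, by~\eqref{eq:close} and~\eqref{eq:blocks}. The coefficients in $\Delta$ are independent, with mean zero and variance $q^{-1}-1$, so
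\begin{align*}
\E\Tr[\Delta\,(\Delta/\sigma)]=(q^{-1}-1)\sum_t\Tr[\alpha_t\,(\alpha_t/\sigma)]\le s^2.
\end{align*}
Lemma~\ref{lem:ls}, applied to $\Delta/\sigma$ with $Q=s\sgn\Delta$, gives $2s\|\Delta\|_1\le\Tr[\Delta\,(\Delta/\sigma)]+s^2$. Hence $\E\|\Delta\|_1\le s$.
\end{IEEEproof}

\begin{lemma}[Reliability]
\label{lem:rel}
$\E e_m\le\delta+\frac12\sqrt{qN2^k}$.
\end{lemma}
\begin{IEEEproof}
Fix an operator $0\le Q\le\id$ on $TY$, not depending on the code, and let $Q_t=\langle t|Q|t\rangle$. Split $A_m^Y=\sum_tB_t$ with $B_t=q^{-1}\xi_{mt}\rho_t^Y$. Since $D_m\ge B_t/S$, Lemma~\ref{lem:ls} gives
\begin{align*}
\Tr[B_t(\id-D_m)]&\le\Tr B_t-2\Tr[B_tQ_t]+\Tr[SQ_t^2]\\
&=\Tr[B_t(\id-Q_t)^2]+\Tr[(S-B_t)Q_t^2].
\end{align*}
Multiply through by $\xi_{mt}$, which changes only the last term, and take expectations. The operator $S-B_t$ is independent of $\xi_{mt}$ and has mean at most $N\rho^Y$. Summing over $t$ and writing $\gamma=qN\,\id^T\otimes\rho^Y$, we obtain
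\begin{align*}
\E e_m&\le\sum_t\Big(\Tr[\rho_t^Y(\id-Q_t)^2]+qN\Tr[\rho^YQ_t^2]\Big)\\
&\le\Tr[\rho^{TY}(\id-Q)^2]+\Tr[\gamma Q^2]\\
&\le\delta+\Tr[\beta(\id-Q)^2]+\Tr[\gamma Q^2].
\end{align*}
The second line uses~\eqref{eq:blocks} and the third uses~\eqref{eq:close}. By Lemma~\ref{lem:fid} in Appendix~\ref{app:misc}, the infimum of the last line over $Q$ is at most $\delta+\frac12F(\beta,\gamma)$. Finally, $F(\beta,\gamma)\le\sqrt{qN2^k}$ by the definition of $k$.
\end{IEEEproof}

\subsection{Putting the Pieces Together}

Choose
\begin{align*}
q^{-1}=1+\tfrac14\delta^22^h,\qquad N=\lfloor\delta^42^{h-k}\rfloor.
\end{align*}
If $N=0$, the bracket in~\eqref{eq:prvlow} is negative and a scheme with one message suffices. Otherwise $s=\delta/2$ and $qN2^k\le4\delta^2$, so Lemmas~\ref{lem:sec} and~\ref{lem:rel} give $\E d_m\le\frac52\delta$ and $\E e_m\le2\delta$.

Call the message $m$ \emph{good} if
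\begin{align*}
g_m=w_m-\frac{e_m+2d_m}\eps
\end{align*}
is positive. We have $\E g_m\ge1-7\delta/\eps=\frac18$. Let $a=\Tr\alpha\in(0,1]$. Since $|w_m-a|\le d_m$, we also have $g_m\le w_m-d_m\le1$. Therefore $\Pr[g_m>0]\ge\E g_m\ge\frac18$, and some choice of the bits $\xi_{mt}$ makes at least $N/8$ messages good. Fix this choice and keep only the good messages. Complete their operators $D_m$ to a measurement by adding the remainder to any one of them, which increases no error probability.

A good message has $w_m>0$ and $p_{\rm error}(m)\le e_m/w_m<\eps$. It also satisfies
\begin{align*}
\tfrac12\|\omega_m^Z-a^{-1}\alpha^Z\|_1\le\frac{d_m+|a-w_m|}{2w_m}\le\frac{d_m}{w_m}<\frac\eps2.
\end{align*}
By convexity, the average $\bar\omega^Z$ over the good messages is within $\eps/2$ of the same state, so $p_{\rm secret}(m)<\eps$. As $\lfloor y\rfloor\ge y/2$ for $y\ge1$, the number of messages is at least
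\begin{align*}
\frac N8\ge\frac{\delta^42^{h-k}}{16}=\eps^4\,2^{h-k-16}.
\end{align*}
This proves~\eqref{eq:prvlow}, and with it~\eqref{eq:publow}.

\section{Converse}
\label{sec:converse}

If $\eps\ge\frac12$, the smoothing radius $\sqrt{2\eps}$ is at least one and both upper bounds are $+\infty$. Let $\eps<\frac12$. Since $(1-\eps)^2\ge1-2\eps$, a subnormalized state lies within this radius of a given state whenever their fidelity is at least $1-\eps$.

Consider a scheme with $p_{\rm error}(m)\le\eps$ for all $m$. Let $T$ be the uniformly distributed message, so that $\rho^{TYZ}=\sum_m\ketbra m\otimes\rho_m^{YZ}$ with $\rho_m=|\mathcal M|^{-1}\omega_m$. The subnormalized state
\begin{align*}
\beta=\sum_m\ketbra m\otimes D_m\rho_m^YD_m
\end{align*}
has $F(\rho^{TY},\beta)=\sum_m\Tr[\rho_m^YD_m]\ge1-\eps$, because $\sqrt\rho\,D\rho D\sqrt\rho=(\sqrt\rho\,D\sqrt\rho)^2$. For every state $\sigma$ on $Y$, the Cauchy--Schwarz inequality, first for matrices and then for the sum over $m$, gives
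\begin{align*}
F(\beta,\id\otimes\sigma)&=\sum_m\Big\|\sqrt{\rho_m^Y}\,D_m\sqrt\sigma\Big\|_1\\
&\le\sum_m\sqrt{\Tr[\rho_m^YD_m]\,\Tr[\sigma D_m]}\le1.
\end{align*}
Consequently
\begin{align}
\label{eq:maxzero}
\hmax{\sqrt{2\eps}}(T|Y)\le0.
\end{align}

If the scheme is private, then $\rho^{TZ}$ is within trace distance $\eps$ of the state $|\mathcal M|^{-1}\id\otimes\bar\omega^Z$. By~\eqref{eq:fvdg} their fidelity is at least $1-\eps$, so $\hmin{\sqrt{2\eps}}(T|Z)\ge\log|\mathcal M|$. Together with~\eqref{eq:maxzero} this proves~\eqref{eq:prvup}.

For a public scheme, make the encoder deterministic as in Remark~\ref{rem:det}. The inputs $x_m$ are distinct, since one state cannot produce two different outcomes each with probability above $\frac12$. Let $P_X$ be uniform on these inputs, so that $\hmin{}(X)=\log|\mathcal M|$. The proof of~\eqref{eq:maxzero}, with $\ketbra{x_m}$ in place of $\ketbra m$, gives $\hmax{\sqrt{2\eps}}(X|Y)\le0$. This proves~\eqref{eq:pubup} and completes the proof of Theorem~\ref{thm:main}.

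\section{Asymptotic Analysis}
\label{sec:asympt}

The passage to memoryless channels is the same as in~\cite{RR11}, and we record only its direct part. The asymptotic equipartition property~\cite{TCR09} gives, for $n$ copies of a finite-dimensional state and $0<\delta<1$,
\begin{align*}
\liminf_{n\to\infty}\tfrac1n\hmin{\delta}(T^n|Z^n)&\ge H(T|Z),\\
\limsup_{n\to\infty}\tfrac1n\hmax{\delta}(T^n|Y^n)&\le H(T|Y),
\end{align*}
where $H$ is the conditional von Neumann entropy. Applying~\eqref{eq:prvlow} to $\Theta^{\otimes n}$ with $n$ independent copies of $(T,X)$ yields, for $0<\eps<1$,
\begin{align*}
\liminf_{n\to\infty}\tfrac1nC_\prv^\eps(\Theta^{\otimes n})\ge\sup_{P_{TX}}\big[H(T|Z)-H(T|Y)\big].
\end{align*}
This is Devetak's achievable rate~\cite{Dev05}. With $T=X$ and $Z$ trivial it is the rate of Holevo~\cite{Hol98} and of Schumacher and Westmoreland~\cite{SW97}.

\section{Conclusions}
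\label{sec:concl}

Three choices make the proof short. Drawing an independent subset for each message produces a channel code at once, for any input distribution, so no source code has to be converted and no distribution has to be shaped. Decoding with the least-squares quotient reduces reliability to the inequality that also gives secrecy. Keeping the operators unnormalized lets a single expectation, that of $g_m$, handle normalization, the choice of code and the passage to worst-case error.

The construction in~\cite{RR11} shows something beyond the capacity bounds, namely that given protocols for privacy amplification and information reconciliation can be assembled into a channel code. The present argument gives no such reduction, since it uses neither protocol. We also make no claim that the code is efficient or that the constants are optimal.

\appendices

\section{Smooth Entropies}
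\label{app:ent}

For positive operators let
\begin{align*}
F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1=\Tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho}.
\end{align*}
This is symmetric and continuous, and it adds over the blocks of block-diagonal operators. For a subnormalized state $\tau^{TY}$, with $\sigma$ ranging over normalized states on $Y$, define
\begin{align*}
\hmin{}(T|Y)_\tau&=\max_\sigma\,\sup\{h:\tau\le2^{-h}\id\otimes\sigma\},\\
\hmax{}(T|Y)_\tau&=\max_\sigma\,2\log F(\tau,\id\otimes\sigma).
\end{align*}
Unconditional entropies correspond to trivial $Y$. For a normalized state $\rho$, the smooth entropy $\hmin{\delta}$ is the maximum of $\hmin{}$, and $\hmax{\delta}$ the minimum of $\hmax{}$, over the ball
\begin{align*}
\mathcal B_\delta(\rho)=\{\tau\ge0:\Tr\tau\le1,\ F(\rho,\tau)^2\ge1-\delta^2\}.
\end{align*}
For $\delta\ge1$ the ball contains $0$, and the two values are $+\infty$ and $-\infty$.

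The Fuchs--van de Graaf inequalities~\cite{FvdG99} state that, for normalized states,
\begin{align}
\label{eq:fvdg}
1-F(\rho,\sigma)\le\tfrac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)^2}.
\end{align}
If $\tau\in\mathcal B_\delta(\rho)$, the normalized states $\rho\oplus0$ and $\tau\oplus(1-\Tr\tau)$ have fidelity $F(\rho,\tau)$, and hence trace distance at most $\delta$. It follows that, for all $0\le\Lambda\le\id$,
\begin{align}
\label{eq:close}
\|\rho-\tau\|_1\le2\delta,\qquad\Tr[(\rho-\tau)\Lambda]\le\delta.
\end{align}

\section{Two Matrix Facts}
\label{app:misc}

The diagonal blocks $K_t=\langle t|K|t\rangle$ of a Hermitian operator $K$ satisfy
\begin{align}
\label{eq:blocks}
\sum_t\|K_t\|_1\le\|K\|_1,\qquad K_t^2\le\langle t|K^2|t\rangle.
\end{align}
For the first inequality, take the trace of $K$ against the contraction $\sum_t\ketbra t\otimes\sgn K_t$. The second follows from $\ketbra t\otimes\id\le\id$.

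The operator $R$ in the next proof is the one used by Fuchs and Caves~\cite{FC95} to attain the fidelity by a measurement.

\begin{lemma}[A Trial Operator From the Fidelity]
\label{lem:fid}
For $\beta,\gamma\ge0$,
\begin{align*}
\inf_{0\le Q\le\id}\Big(\Tr[\beta(\id-Q)^2]+\Tr[\gamma Q^2]\Big)\le\tfrac12F(\beta,\gamma).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Adding $\eta\id$ to $\beta$, with $\eta>0$, can only increase the left side, and the right side is continuous as $\eta\to0$. So we may assume that $\beta$ is invertible. The positive operator
\begin{align*}
R=\beta^{-1/2}\big(\beta^{1/2}\gamma\beta^{1/2}\big)^{1/2}\beta^{-1/2}
\end{align*}
satisfies $R\beta R=\gamma$ and $\Tr[\beta R]=F(\beta,\gamma)$. For $Q=(\id+R)^{-1}$, each of the two traces equals $\Tr[\beta R^2(\id+R)^{-2}]$. This is at most $\frac14\Tr[\beta R]$, because $4r\le(1+r)^2$.
\end{IEEEproof}

\begin{thebibliography}{99}

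\bibitem{RR11} J.~M. Renes and R.~Renner, ``Noisy channel coding via privacy amplification and information reconciliation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011, arXiv:1012.4814.

\bibitem{BT26} S.~Beigi and M.~Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771, 2026.

\bibitem{Ren05} R.~Renner, ``Security of quantum key distribution,'' Ph.D. dissertation, ETH Z\"urich, 2005.

\bibitem{TSSR11} M.~Tomamichel, C.~Schaffner, A.~Smith, and R.~Renner, ``Leftover hashing against quantum side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{RR12} J.~M. Renes and R.~Renner, ``One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012, arXiv:1008.0452.

\bibitem{HN03} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

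\bibitem{Aud07} K.~M.~R. Audenaert \emph{et al.}, ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol.~98, 160501, 2007.

\bibitem{WCY26} T.~Welling, R.~A. Chou, and A.~Yener, ``One-shot secret sharing with monotone access structures over classical-quantum broadcast channels,'' arXiv:2604.02275, 2026.

\bibitem{YAG14} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014, arXiv:1203.0730.

\bibitem{Che23} H.-C. Cheng, ``Simple and tighter derivation of achievability for classical communication over quantum channels,'' \emph{PRX Quantum}, vol.~4, 2023, arXiv:2208.02132.

\bibitem{BK02} H.~Barnum and E.~Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.}, vol.~43, p.~2097, 2002.

\bibitem{RSW17} J.~Radhakrishnan, P.~Sen, and N.~A. Warsi, ``One-shot private classical capacity of quantum wiretap channel: Based on one-shot quantum covering lemma,'' arXiv:1703.01932, 2017.

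\bibitem{Wil17} M.~M. Wilde, ``Position-based coding and convex splitting for private communication over quantum channels,'' arXiv:1703.01733, 2017.

\bibitem{CG23} H.-C. Cheng and L.~Gao, ``Tight one-shot analysis for convex splitting with applications in quantum information theory,'' arXiv:2304.12055, 2023.

\bibitem{Wil26} M.~M. Wilde, ``Convex splitting by binary quantum hypothesis testing,'' arXiv:2611.25496, 2026.

\bibitem{Hel67} C.~W. Helstrom, ``Minimum mean-squared error of estimates in quantum statistics,'' \emph{Phys. Lett. A}, vol.~25, 1967.

\bibitem{Per71} S.~D. Personick, ``Application of quantum estimation theory to analog communication over quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, 1971.

\bibitem{RT26} B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493, 2026.

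\bibitem{MP25} A.~Mandal and H.~D. Pfister, ``Reed--Muller codes on CQ channels via a new correlation bound for quantum observables,'' arXiv:2502.03785, 2025.

\bibitem{BT23} S.~Beigi and M.~Tomamichel, ``Lower bounds on error exponents via a new quantum decoder,'' arXiv:2310.09014, 2023.

\bibitem{LA21} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{TCR09} M.~Tomamichel, R.~Colbeck, and R.~Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{Dev05} I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{Hol98} A.~S. Holevo, ``The capacity of the quantum channel with general signal states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

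\bibitem{SW97} B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56, p.~131, 1997.

\bibitem{FvdG99} C.~A. Fuchs and J.~van de Graaf, ``Cryptographic distinguishability measures for quantum-mechanical states,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{FC95} C.~A. Fuchs and C.~M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.}, vol.~3, 1995.

\end{thebibliography}

\end{document}
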